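# Disjunctive programming: Undecidability of the termination of Balas's facet procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of a bounded mixed 0–1 program can be obtained one disjunction at a time, if every facet of each partial convex hull is generated. Balas proposed to generate only the facets through the best point of each partial hull, and asked for how many iterations they keep the corresponding variable integer. We show that, in exact arithmetic, it is undecidable whether his procedure stops, even for bounded programs of fixed dimension with two 0–1 variables. With three 0–1 variables, it is undecidable whether the variable treated first ever becomes fractional again. We also give programs in four variables on which the procedure, with all cuts kept, converges to a bound arbitrarily far from the optimum. Finally, termination is undecidable, again with two 0–1 variables, for the lift-and-project algorithm that derives one deepest cut at a time from the current relaxation, under the $\ell_1$ normalization of the cut coefficients.

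*Keywords:* Lift-and-project; Sequential convexification; Finite convergence; Undecidability

## 1. Introduction: Cutting with partial convex hulls

A partial convex hull of a mixed 0–1 program is the convex hull of the points that satisfy its linear constraints and some of its 0–1 conditions. Balas [1, Corollary 5.3.1] proved that imposing these conditions one at a time, and convexifying after each, yields the convex hull of the feasible points. Since partial hulls can have very many facets, he ended his paper with a cheaper procedure, which generates only the facets containing an optimal point. A variable made integer in this way may later become fractional again. He asked how long this takes, and suggested that only experiments could tell. We show that his suggestion holds in a strict sense: no algorithm decides whether the variable ever becomes fractional again, or whether the procedure stops.

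Finitely convergent cutting plane procedures were given by Jeroslow [8] for facial disjunctive programs, and by Balas, Ceria and Cornuéjols [2] for mixed 0–1 programs. They control which earlier cuts may be used to derive a new one. For the two unrestricted procedures studied here, we know of no published proof or disproof of finiteness (cf. [4, Section 5.4]). Infinite sequences of cuts are known for general integer variables. Examples are due to Cook, Kannan and Schrijver [5], Owen and Mehrotra [11], and Basu, Conforti, Di Summa and Jiang [3, Remark 19]. The last is closest in spirit to our Section 2, since each cut produces a problem of the same form as before. In our main examples there are only two disjunctions, both facial, and two complete convexification steps solve the problem.

In Section 2 we give a small program on which Balas's procedure converges to the wrong value. Section 3 constructs partial hulls whose tangent cones carry out the steps of a counter machine. These are used in Section 4 to prove the two undecidability results for the procedure. Section 5 treats the deepest cut algorithm. In its infinite runs every cut is uniquely determined and defines a facet of the partial hull, so the failure is not caused by ties or weak cuts.

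Our tools are elementary polyhedral geometry and the undecidability of halting for counter machines [10]. The simulation of machines by piecewise linear maps is well known [9, 12], and Lemma 3.1 is a routine version of it. Realizing such a map as the solution of a parametric program is the theme of [7]. Making an optimization algorithm perform an unrelated computation has a precedent for the simplex method in [6].

We write $\operatorname{conv}$ and $\operatorname{cone}$ for the convex and conical hull, and $w^+$ for the componentwise positive part of $w$. Our programs have the form

$$\max\{f(X)\mid X\in F_0,\ x_i\in\{0,1\},\ i\in N\},$$

where $f$ is linear, the $x_i$ are some of the coordinates of $X$, and $F_0$ is a rational polytope on which $0\le x_i\le1$ for $i\in N$. For polytopes $K,H$ and a point $v\in H$, let

$$P_i(K)=\operatorname{conv}\{X\in K\mid x_i\in\{0,1\}\},\qquad T(H,v)=v+\operatorname{cone}(H-v).$$

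If $H$ is full-dimensional, the facet inequalities of $H$ that are tight at $v$ define $T(H,v)$. They imply every valid inequality for $H$ that is tight at $v$.

The *facet procedure* (FP) of [1, Section 5] is as follows.

0. Set $K=F_0$ and let $v$ be an optimal vertex of $K$. Stop if $v$ is feasible.
1. Let $i\in N$ be the first index such that $x_i$ is fractional at $v$. Maximize $f$ on the faces $x_i=0$ and $x_i=1$ of $K$, and replace $v$ by the better of the two solutions. Stop if $v$ is feasible.
2. Add to $K$ all facets of $P_i(K)$ containing $v$, and go to 1.

If one of the two faces is empty, the variable is fixed and the procedure restarts. This never happens in our examples. Moreover, the point selected is always unique, and the hull in step 2 is always full-dimensional.

Arithmetic is exact throughout. We keep all cuts and let $i$ range over all of $N$. In [1], cuts may be dropped and $i$ is drawn from the variables basic at the first optimum; Remark 4.1.1 deals with both points.

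## 2. Convergence to the wrong value

Let $\rho(x_1,x_2)=(1-x_2,x_1)$ be the quarter turn of the unit square, and let

$$O=\{x\in[0,1]^2\mid (21,14)\cdot\rho^r(x)\ge3,\ r=0,1,2,3\}.$$

This octagon is invariant under $\rho$ and meets the edge $\{(\sigma,0)\}$ in the interval $1/7\le\sigma\le11/14$. Define

$$g_0=91(4-2x_1-x_2),\qquad h_0=18(8+56x_1-7x_2).$$

For integer $t$, let $g_t=2^{-t}g_0\circ\rho^{-t}$, $h_t=2^{-t}h_0\circ\rho^{-t}$, and

$$K_t=\{(x,z)\mid x\in O,\ 0\le z\le g_{t-r}(x),\ z\le h_{t-r}(x),\ r=1,2,3,4\}.$$

The map $\Phi(x,z)=(\rho(x),z/2)$ takes $K_t$ to $K_{t+1}$. Put $u^0=(22/119,\,0,\,5616/17)$ and $u^t=\Phi^t(u^0)$.

**Theorem 2.1.** *The program $\max\{z\mid (x,z)\in K_0,\ x\in\{0,1\}^2\}$ is infeasible, but* (FP), *with all cuts kept, does not stop on it. It generates the points $u^0,u^1,\dots$ and the polytopes $K_1,K_2,\dots$. The variable made integer in each iteration is fractional again in the next, with value $22/119$ or $97/119$.*

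**Proof.** The program is infeasible because $O$ contains no vertex of the square. On the faces $x_2=0$ and $x_2=1$ of $K_0$, the upper bounds on $z$ are as follows, with $1/7\le\sigma\le11/14$.

| $r$ | $g_{-r}(\sigma,0)$ | $h_{-r}(\sigma,0)$ | $g_{-r}(1-\sigma,1)$ | $h_{-r}(1-\sigma,1)$ |
|---|---|---|---|---|
| 1 | $182(2-\sigma)$ | $36(64-7\sigma)$ | $182(3+\sigma)$ | $36(1+7\sigma)$ |
| 2 | $364(1+2\sigma)$ | $72(57-56\sigma)$ | $728(2-\sigma)$ | $576(1+7\sigma)$ |
| 3 | $728(3+\sigma)$ | $144(1+7\sigma)$ | $728(2-\sigma)$ | $144(64-7\sigma)$ |
| 4 | $2912(2-\sigma)$ | $2304(1+7\sigma)$ | $1456(1+2\sigma)$ | $288(57-56\sigma)$ |

On $x_2=0$, the bounds $182(2-\sigma)$ and $144(1+7\sigma)$ cross at $u^0$, where the other bounds are slack. Hence $u^0$ is the unique optimum of this face. On $x_2=1$, only the bound $36(1+7\sigma)$ matters. The optimum there is $w=(3/14,1,234)$, which is worse than $u^0$.

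We claim that

$$T(P_2(K_0),u^0)=\{(x,z)\mid x_2\ge0,\ z\le g_0(x),\ z\le h_0(x)\}.\tag{1}$$

On $x_2=0$, the functions $g_0,h_0$ are the two bounds crossing at $u^0$. On $x_2=1$, they equal $91(1+2\sigma)$ and $18(57-56\sigma)$. Each of these is at least $36(1+7\sigma)$ for $\sigma\le11/14$, with equality at $11/14$. This proves $\subseteq$.

The right-hand side of (1) is a simplicial cone with apex $u^0$. Two of its edges begin with segments of the face $x_2=0$ of $K_0$, and the third passes through $w$. This proves $\supseteq$.

On the square, $g_{-4}=16g_0\ge g_0$ and $h_{-4}=16h_0\ge h_0$. Hence intersecting $K_0$ with (1) gives $K_1$. Since $z$ decreases along all three edges of (1), $u^0$ is the unique optimum of $K_1$. Applying $\Phi^{-1}$, we see that the unique optimum of $K_0$ is $u^{-1}$, at which $x=(0,97/119)$.

Thus the first iteration selects $x_2$ and passes from $(K_0,u^{-1})$ to $(K_1,u^0)$. The map $\Phi$ interchanges the two disjunctions and preserves the order of objective values, so the theorem follows by induction. □

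**Corollary 2.1.1.** *For every rational $Z>0$ there is a feasible program in four variables, two of them 0–1, whose optimum is $-Z$ and on which the bounds of* (FP), *with all cuts kept, converge to $0$.*

**Proof.** Replace $K_t$ by the pyramid with base $K_t\times\{0\}$ and apex $(0,0,-Z,1)$. The apex is the only feasible point. Each partial hull is the pyramid over the former one. Its facets through $(u^t,0)$ are the base and the pyramids over the former facets through $u^t$. The procedure therefore generates the points $(u^t,0)$, whose values are positive and tend to $0$. □

## 3. Tangent cones that simulate a counter machine

A counter machine has finitely many nonnegative integer counters and finitely many instructions. Instruction $0$ means "halt". Every other instruction $\ell$ replaces the value $\gamma$ of a counter $r(\ell)$ by $(\gamma+\varepsilon_\ell)^+$, where $\varepsilon_\ell=\pm1$. It then passes control to instruction $\nu_0(\ell)$ if $\gamma$ was zero, and to $\nu_1(\ell)$ otherwise.

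There is a fixed machine for which it is undecidable, given $n$, whether it halts when started with counters $(n,0,\dots,0)$ [10]. We fix such a machine. Let $m=m(n)\in\{1,2,\dots,\infty\}$ be the number of instructions it executes before halting.

**Lemma 3.1.** *There are a rational $k\times k$ matrix $W$ whose columns have $\ell_1$ norm at most $1/4$, and a rational vector $d$ with $\|d\|_\infty\le1/4$, with the following property. Given $n$, one can compute a rational vector $s^1$ with $\|s^1\|_1\le1$ such that the sequence $s^{t+1}=(Ws^t)^+$ satisfies $ds^t>0$ for $t\le2m$ and $ds^t<0$ for $t>2m$.*

**Proof.** Use a constant coordinate $u$, coordinates $\gamma_r$ for the counters, a flag $e_\ell$ for each instruction, and flags $e'_\ell,e''_\ell$ for $\ell\ne0$. Update them simultaneously to the positive parts of the following linear forms:

$$u\leftarrow u,\qquad \gamma_r\leftarrow\gamma_r+\sum_{r(\ell)=r}\varepsilon_\ell e_\ell,\qquad e'_\ell\leftarrow e_\ell,\qquad e''_\ell\leftarrow e_\ell-\gamma_{r(\ell)},$$

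$$e_h\leftarrow\sum_{\nu_0(\ell)=h}e''_\ell+\sum_{\nu_1(\ell)=h}(e'_\ell-e''_\ell).$$

For $h=0$, add $e_0$ to the last form. Start with $u=1$, the given counters, the flag of the initial instruction equal to $1$, and all other flags zero.

If instruction $\ell\neq0$ is active, one update changes its counter, moves its flag to $e'_\ell$, and records in $e''_\ell$ whether the counter was zero. The next update activates the correct successor and clears the auxiliary flags. Once $e_0=1$, nothing changes. Hence $u-2e_0$ equals $1$ for $t\le2m$ and $-1$ afterwards.

Multiplying the matrix, the initial vector and the form $u-2e_0$ by small positive rationals gives the required bounds and preserves these signs. □

We now build the polytopes. Let $E=E_1\oplus E_2$, where $E_1$ has coordinates $(x_1,\eta_1,y^1)$, $E_2$ has coordinates $(x_2,\eta_2,y^2,z)$, and $y^1,y^2\in R^k$. The objective is

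$$f=x_1+x_2+3(\eta_1+\eta_2).$$

Define the cones

$$\Gamma_1=\{X\in E_1\mid \|y^1\|_\infty\le\eta_1\le x_1/32\},$$

$$\Gamma_2=\{X\in E_2\mid \|y^2\|_\infty\le\eta_2\le x_2/32,\ 0\le z\le x_2\}.$$

For $\{i,j\}=\{1,2\}$, let $C_i$ consist of the points with

$$x_1=x_2=1,\qquad \eta_j=\tau,\qquad \eta_i=-1-8\tau,\qquad y^j=p,\qquad y^i=W^{\mathrm T}q-zd,$$

where

$$|\tau|\le1/32,\qquad p_\ell\ge-1,\quad q_\ell\ge0,\quad p_\ell+q_\ell\le1\quad(\ell=1,\dots,k),$$

and where $0\le z\le1$ if $i=1$, while $z=0$ if $i=2$. On $C_i$ we have

$$\|y^j\|_\infty\le1,\qquad \|y^i\|_\infty\le\tfrac34\le-\eta_i\le\tfrac54,\qquad \eta_1+\eta_2<-\tfrac34.\tag{2}$$

In particular, $f<0$ on $C=\operatorname{conv}(C_1\cup C_2)$.

The polytope $C$ encodes the program of the machine. The state will be stored in the coefficients of the cuts. Put

$$b_t=9\cdot8^t,\qquad a_1=17/2,\qquad a_{t+1}=1+b_t-a_t-\|s^{t+1}\|_1.$$

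The numbers $\delta_t=a_t-8^t-\frac12$ satisfy $\delta_1=0$ and $\delta_{t+1}=-\delta_t-\|s^{t+1}\|_1$. Since $\|s^{t+1}\|_1\le4^{-t}$, we have $|\delta_t|\le1/3$, and so

$$8^t<a_t<8^t+1.\tag{3}$$

Let $\omega_t=0$ for odd $t$ and $\omega_t=ds^{t-1}$ for even $t$, so that $|\omega_t|\le1/4$. Put $t^*=2m+2$. For even $t$, we have $\omega_t>0$ if $t<t^*$ and $\omega_t<0$ if $t\ge t^*$.

*Whenever an index $t$ is under discussion, $(i,j)$ stands for $(1,2)$ if $t$ is odd and for $(2,1)$ if $t$ is even.* Define

$$L_t=a_tx_i+b_t\eta_i+s^ty^i+\omega_tz,\qquad M_t=L_t+L_{t+1},$$

$$S_t=\{X\in\Gamma_i\mid L_t(X)\le1\},\qquad H_t=\operatorname{conv}(S_t\cup C).$$

Note that $L_t$ vanishes on $E_j$. Finally, let $\mu_t=a_t+\min\{\omega_t,0\}$. Let $v^t$ be the point with $x_i=1/\mu_t$, with $z=1/\mu_t$ if $\omega_t<0$, and with all other coordinates zero.

**Lemma 3.2.** *For every $t\ge1$:*

(i) *$L_t\ge\mu_tf$ on $\Gamma_i$, with equality exactly on the ray through $v^t$. Hence $S_t$ is a polytope on which $x_i<1/7$, and $v^t$ is its unique optimum.*

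(ii) *$S_{t+2}\subseteq S_t$.*

(iii) *$-90\cdot8^t\le M_t\le1$ on $C$. Moreover, $M_t=1$ at the points of $C_i$ for which $q_\ell=1-p_\ell$ when $(Ws^t)_\ell>0$, and $q_\ell=0$ otherwise.*

**Proof.** (i) On $\Gamma_i$,

$$L_t-\mu_tf\ \ge\ (b_t-3\mu_t-1)\eta_i+[(a_t-\mu_t)x_i+\omega_tz].$$

The coefficient of $\eta_i$ is positive by (3). The bracket is $0$ for odd $t$, is $\omega_tz$ if $\omega_t>0$, and is $|\omega_t|(x_2-z)$ if $\omega_t<0$. This gives the inequality and its equality case. On $S_t$ it follows that $x_i\le f\le1/\mu_t<1/7$.

(ii) On $\Gamma_i$,

$$L_{t+2}-L_t\ge(a_{t+2}-a_t-1)x_i+(b_{t+2}-b_t-2)\eta_i\ge0.$$

(iii) On $C_i$ the terms in $\tau$ cancel, because $b_{t+1}=8b_t$. The terms in $z$ cancel if $i=1$, because then $\omega_{t+1}=ds^t$, and they vanish if $i=2$. Writing $w=Ws^t$, we obtain

$$M_t=1-\|w^+\|_1+\sum_\ell(w_\ell q_\ell+w_\ell^+p_\ell).$$

The $\ell$th summand is at most $w_\ell^+$, with equality for the stated $q_\ell$. Also $M_t\ge0$ here, since $\|w\|_1\le1/4$.

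On $C_j$, the term $b_{t+1}\eta_j$ lies between $-90\cdot8^t$ and $-54\cdot8^t$. The remaining terms differ from $a_t+a_{t+1}$ by at most $b_t/32+3$, so their sum lies between $0$ and $10\cdot8^t$. □

**Lemma 3.3.** *Let $t\ge1$, and let $X\in E$ satisfy*

$$\lambda:=x_j>0,\qquad|\eta_j|\le\lambda/32,\qquad\|y^j\|_\infty\le\lambda,\qquad 0\le z\le\lambda\ \text{ if }j=2.\tag{4}$$

*Then $X=\lambda c+Y$, where $c\in C_i$ and $Y\in E_i$ depend continuously on $X$, and $L_t(Y)=M_t(X)-\lambda$.*

**Proof.** Take $\tau=\eta_j/\lambda$ and $p=y^j/\lambda$, and choose $q$ as in Lemma 3.2(iii). If $j=2$, give $c$ the last coordinate $z/\lambda$. Then $\lambda c$ and $X$ have the same $E_j$-component, and $M_t(c)=1$. □

The next theorem is the basic step of the simulation. The facets of $H_t$ through $v^t$ may be numerous, but on the opposite cone $\Gamma_j$ they amount to a single inequality, which contains the next state of the machine.

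**Theorem 3.1.** *The polytope $H_t$ is full-dimensional. If $\omega_t\ge0$, then*

$$T(H_t,v^t)\cap\Gamma_j=S_{t+1}.$$

**Proof.** The affine hull of $H_t$ contains $E_i$, and so is a linear space. Every nonzero point of $\Gamma_j$ satisfies (4). By Lemma 3.3 this space therefore contains $\Gamma_j$, and hence equals $E$.

(i) By Lemma 3.2, $M_t\le1$ is valid for $H_t$ and tight at $v^t$. On $\Gamma_j$ it reads $L_{t+1}\le1$. This proves $\subseteq$.

(ii) Let $X\in S_{t+1}$. Since $0\in H_t$, we may assume $X\ne0$. Write $X=\lambda c+Y$ as in Lemma 3.3. Then

$$X-v^t=\lambda(c-v^t)+Y',\qquad Y'=Y-(1-\lambda)v^t\in E_i.$$

It suffices to show that $Y'\in\operatorname{cone}(S_t-v^t)$. As $\omega_t\ge0$, the only constraints of $S_t$ tight at $v^t$ are $\|y^i\|_\infty\le\eta_i$, $L_t\le1$, and $z\ge0$ if $i=2$.

Since $X\in E_j$, the vector $Y$ is $-\lambda$ times the $E_i$-component of $c$. By (2) and the definition of $C_i$, $Y'$ therefore satisfies $\|y^i\|_\infty\le\eta_i$ and $z=0$. Finally,

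$$L_t(Y')=M_t(X)-\lambda-(1-\lambda)=L_{t+1}(X)-1\le0.$$

Thus $Y'$ is a feasible direction of $S_t$ at $v^t$. □

## 4. Undecidable properties of the facet procedure

Consider the program

$$\max\{f(X)\mid X\in F_0,\ x_1,x_2\in\{0,1\}\},\qquad F_0=\operatorname{conv}(S_1\cup S_2\cup C).\tag{5}$$

The faces $x_2=0$ and $x_1=0$ of $F_0$ are $S_1$ and $S_2$, and the faces $x_1=1$ and $x_2=1$ both equal $C$. Hence the feasible set is $\{0\}\cup C$, and the origin is the unique optimum for every $n$.

The dimension is $2k+5$. The number of vertices of $F_0$, and therefore its number of facets, is bounded independently of $n$. An inequality description can be computed from $n$.

**Theorem 4.1.** *On the program* (5), (FP) *stops in iteration $2m+2$ if $m$ is finite, and does not stop otherwise. At the start of each iteration exactly one 0–1 variable is fractional.*

**Proof.** Say that the procedure is in *state $t$* if $v=v^t$,

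$$K\cap\{x_j=0\}=S_t,\qquad K\cap\{x_i=0\}=S_{t+1},$$

and the faces $x_1=1$ and $x_2=1$ of $K$ equal $C$. By Lemma 3.2(i), step 0 ends in state $1$.

Suppose that iteration $t<t^*$ begins in state $t$. The only fractional 0–1 variable is $x_i$. Step 1 compares $S_{t+1}$ with $C$ and selects $v^{t+1}$. Step 2 intersects $K$ with $T(H_{t+1},v^{t+1})$, which leaves $S_{t+1}$ and $C$ unchanged.

(i) If $t+1<t^*$, then $\omega_{t+1}\ge0$. By Theorem 3.1 and Lemma 3.2(ii), the face $S_t$ becomes $S_t\cap S_{t+2}=S_{t+2}$. The procedure is now in state $t+1$. In particular, it does not stop if $t^*=\infty$.

(ii) If $t+1=t^*$, then $z=x_2$ at $v^{t^*}$. Consider the inequality

$$z-x_2+\eta_1+\tfrac12x_1\le0.\tag{6}$$

It holds on $\Gamma_2$. It holds on $C_1$, where $\eta_1\le-3/4$, and on $C_2$, where $z=0$ and $\eta_1\le1/32$. Thus (6) is valid for $H_{t^*}$ and tight at $v^{t^*}$, so the new cuts imply it.

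The only point of $\Gamma_1$ satisfying (6) is the origin. Iteration $t^*$ therefore selects $x_2$, compares $\{0\}$ with $C$, and stops at the origin. □

**Corollary 4.1.1.** *It is undecidable whether* (FP) *stops on a given bounded program with two 0–1 variables, even if the dimension is fixed, the number of constraints is bounded, and the optimal solution is known. No computable function of the input length bounds the number of iterations of the runs that stop. Both conclusions also hold for pure 0–1 programs of a fixed dimension.*

**Proof.** A decision procedure or a computable bound would decide whether $m(n)$ is finite.

For the pure case, note that every coordinate $w$ other than $x_1,x_2$ satisfies $|w|\le x_1+x_2$ on $F_0$. Replace it by $(w+x_1+x_2)/4$. This invertible linear map takes $F_0$ into the unit cube. Declare all variables to be 0–1, with $x_1,x_2$ first. The run is unchanged, and the origin is still feasible. □

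With only one 0–1 variable, (FP) stops at once. The number two is therefore best possible.

**Remark 4.1.1.** Theorem 4.1 remains true if cuts that are slack at the current point $v$ are dropped at any time. Indeed, the most recent cuts are tight at $v$, and together with $F_0$ they determine the faces examined in the next step 1. The cone generated in step 2 depends only on $C$ and on the constraints tight at the new point.

Also, one may adjoin to $F_0$ the vertex with $x_1=x_2=1/2$ and all other coordinates zero. It becomes the first optimum, so that both 0–1 variables are basic there. The first iteration still selects $x_1$, and the rest of the run is unchanged.

We now turn to the question with which [1] ends.

**Theorem 4.2.** *From $n$ one can compute a bounded program of dimension $2k+5$, with three 0–1 variables, on which the variable selected in the initial iteration of* (FP) *remains integer for exactly $2m+1$ subsequent iterations, and forever if $m=\infty$. Hence it is undecidable whether this variable ever becomes fractional again.*

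**Proof.** Let $v^0$ have $x_2=3/4$, and let $o$ have $x_1=x_2=z=1/2$, all other coordinates being zero. Let $S_0$ be the convex hull of $0$, $v^0$ and

$$\{X\in E_2\mid x_2=\tfrac12,\ \|y^2\|_\infty\le\eta_2\le\tfrac1{64},\ 0\le z\le1\}.$$

Then $S_2\subseteq S_0$ and $S_0\cap\{z\le x_2\}\subseteq\Gamma_2$. Put $G=\operatorname{conv}(S_0\cup S_1\cup C)$. We maximize $f$ over $\operatorname{conv}(G\cup\{o\})$, with 0–1 variables $z,x_1,x_2$ in this order.

The unique optimum of the relaxation is $o$, so the initial iteration, which we number $0$, selects $z$. Every vertex of $G$ has $z\in\{0,1\}$. Hence the partial hull is $G$, whose unique optimum is $v^0$. The cuts leave unchanged the faces on which $x_1$ or $x_2$ is integer, namely $S_0$, $S_1$ and $C$.

Iteration $1$ selects $x_2$ and the point $v^1$. It replaces the face $S_0$ by $S_0\cap T(H_1,v^1)$. The inequality $z\le x_2$ is valid for $H_1$ and tight at $v^1$, so this set lies in $\Gamma_2$. By Theorem 3.1 it equals $S_2$.

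The procedure is now in state $1$. As in the proof of Theorem 4.1, iteration $t$ selects $v^t$ for every $t\le t^*$. We have $z=0$ at $v^t$ for $t<t^*$, whereas $0<z<1$ at $v^{t^*}$. □

## 5. Deepest cuts

Procedure (FP) adds many cuts at a time. We now consider the more familiar scheme (DC), which adds one deepest lift-and-project cut, using one of the normalizations of [2]. It starts with $K=F_0$.

1. Find an optimal vertex $v$ of $K$. Stop if $v$ is feasible. Otherwise choose any $i\in N$ such that $x_i$ is fractional at $v$.
2. Maximize $\alpha v-\alpha_0$ over the polyhedron
$$\{(\alpha,\alpha_0)\mid \alpha X\le\alpha_0\text{ for all }X\in P_i(K),\ \|\alpha\|_1\le1\}.\tag{7}$$
Add to $K$ the cut given by an optimal vertex of (7), and go to 1.

Our programs are feasible, so $P_i(K)$ is never empty. The vertex $v$ does not belong to $P_i(K)$, and is therefore cut off.

We modify (5) in two ways. A penalty variable keeps the optimum of each relaxation at $v^t$, and some variables defined by equations shape the norm that measures depth.

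For $\{i,j\}=\{1,2\}$, let $\Delta^i\in E$ have $x_i=1$, $x_j=-9$ and $z=1/100$. Let $\Delta^0$ have $x_2=z=-5$. All other coordinates of these vectors are zero. Put

$$\pi=x_2+z+4(\eta_1+\eta_2)-\tfrac18x_1,\qquad U=\{X\in E\mid\pi(X)=0,\ \|X\|_\infty\le\tfrac1{10}\}.$$

Let $V$ be the convex hull of $\pm\Delta^1$, $\pm\Delta^2$ and $\pm(\Delta^0+U)$. This is a symmetric, full-dimensional polytope on which $\|X\|_\infty\le9$. Hence there is a rational matrix $A$ with $V=\{X\mid\|AX\|_\infty\le9\}$, and $\|X\|_\infty\le\|AX\|_\infty$ for all $X$.

The new program has variables $(X,\zeta,\xi)$:

$$\begin{aligned}\max\quad&f(X)-100\zeta\\ \text{s.t.}\quad&(X,\zeta)\in\operatorname{conv}\big(((S_1\cup S_2)\times\{0\})\cup(C\times\{1\})\big),\\&\xi=AX,\qquad x_1,x_2\in\{0,1\}.\end{aligned}\tag{8}$$

We identify the subspace $\xi=AX$ with $E\times R$, and regard cuts as equal if they define the same halfspace of it. In this subspace, the ball of radius $9r$ for the maximum norm is $r(V\times[-9,9])$. By the Hahn–Banach theorem, the restrictions of the forms with $\|\alpha\|_1\le1$ are exactly the forms of dual norm at most $1$.

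**Lemma 5.1.** *Let $H\subseteq E\times R$ be a polytope, let $Q=v+r(V\times[-9,9])$ with $r>0$, and let $w\in H\cap Q$. Suppose that some nonconstant affine function is nonpositive on $H$ and nonnegative on $Q$. Then every deepest cut $\varphi\le0$ for $H$ and $v$ satisfies $\varphi(v)>0$, $\varphi\ge0$ on $Q$, and $\varphi(w)=0$.*

**Proof.** If the linear part of an affine function $\varphi$ has dual norm $\beta$, the minimum of $\varphi$ on $Q$ is $\varphi(v)-9r\beta$. Normalizing the given function therefore yields a cut violated by at least $9r$. A deepest cut has at least this violation and has $\beta\le1$, so it is nonnegative on $Q$. It then vanishes on $H\cap Q$. □

Let

$$\hat H_t=\operatorname{conv}((S_t\times\{0\})\cup(C\times\{1\}))=\{(X,x_j)\mid X\in H_t\}.$$

**Lemma 5.2.** *For $t\ge2$, the deepest cut separating $(v^{t-1},0)$ from $\hat H_t$ is unique.*

(i) *If $\omega_{t-1}\ge0$, it is $M_t\le1$, and it defines a facet of $\hat H_t$.*

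(ii) *If $\omega_{t-1}<0$, it is $\pi\le0$.*

**Proof.** (i) From (3) we obtain $M_t(\Delta^i)<-70\cdot8^t$ and $|M_t(\Delta^j)|\le8^t+10$. On $\Delta^0+U$,

$$|M_t|\le5(8^{t+1}+2)+\tfrac1{10}(a_t+a_{t+1}+b_t+b_{t+1}+3)<50\cdot8^t.$$

Hence $M_t$ attains its minimum over $V$ at $\Delta^i$.

For $\kappa>0$, let $r=1/((9+\kappa)a_{t-1})$ and $\bar X=v^{t-1}+r\Delta^i$. The nonzero coordinates of $\bar X$ are $x_i=r$, $x_j=\kappa r$ and $z=r/100$. Thus $M_t(\bar X)-1=r\psi(\kappa)$, where

$$\psi(\kappa)=a_t+\kappa a_{t+1}+\frac{\omega_t+\omega_{t+1}}{100}-(9+\kappa)a_{t-1}.$$

Put $\theta=8^{t-1}\ge8$. By (3) and $a_1=17/2$, we have $\theta<a_{t-1}\le17\theta/16$. Therefore

$$\psi(\tfrac1{100})<-0.37\,\theta+1.02<0,\qquad \psi(\tfrac1{33})>\frac{328-298\cdot\frac{17}{16}}{33}\,\theta-\frac1{400}>0.$$

Fix $\kappa\in(1/100,1/33)$ with $\psi(\kappa)=0$, so that $M_t(\bar X)=1$.

The point $\bar X$ satisfies (4) strictly, with $\lambda=\kappa r<1$. In its decomposition $\bar X=\lambda c+Y$, the vector $Y$ has

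$$x_i=r-\lambda>32\lambda,\qquad\eta_i=\lambda,\qquad\|y^i\|_\infty\le\tfrac34\lambda,$$

and $z=r/100$ if $i=2$. So $Y$ lies in the interior of $\Gamma_i$ relative to $E_i$.

By Lemma 3.3, every $X$ near $\bar X$ with $M_t(X)\le1$ has a decomposition with $Y\in\Gamma_i$ and $L_t(Y)\le1-\lambda$. Then $Y\in(1-\lambda)S_t$, and $X\in H_t$. Hence $H_t$ coincides near $\bar X$ with the halfspace $M_t\le1$, which therefore defines a facet.

Apply Lemma 5.1 with $v=(v^{t-1},0)$, $w=(\bar X,\kappa r)$ and the function $M_t-1$. At $w$, the coordinate $\zeta$ can move in both directions within $Q$. So a deepest cut $\varphi\le0$ does not involve $\zeta$. It is then valid for $H_t$ and tight at $\bar X$, and must be $M_t\le1$.

(ii) Here $t$ is odd, and $v^{t-1}=-r\Delta^0$ with $r=1/(5\mu_{t-1})$. We have $\pi\le0$ on $\Gamma_1$, and also on $C$ by (2). Since $\pi(\Delta^0)=-10$ while $|\pi(\Delta^1)|$ and $|\pi(\Delta^2)|$ are less than $10$, we have $\pi\ge0$ on $Q$.

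Apply Lemma 5.1 with $w=0$. The set $Q$ contains $r(U\times[-9,9])$, a neighborhood of $0$ in the hyperplane $\pi=0$. Hence $\varphi$ vanishes on this hyperplane. As $\varphi(v)>0$, it is a positive multiple of $\pi$. □

**Theorem 5.1.** *If $m$ is finite, every run of* (DC) *on the program* (8) *stops. If $m=\infty$, no run stops; in every iteration the optimal solution, the fractional 0–1 variable and the deepest cut are unique, and the cut defines a facet of the partial hull. Hence the termination of* (DC) *is undecidable for bounded programs of fixed dimension with two 0–1 variables.*

**Proof.** Let $\hat K_t$ be the relaxation of (8) with the inequalities $M_1\le1,\dots,M_t\le1$ added. The first of these is redundant, so the procedure starts from $\hat K_1$. By Lemma 3.2, the faces $x_j=0$ and $x_i=0$ of $\hat K_t$ are $S_t\times\{0\}$ and $S_{t+1}\times\{0\}$. The faces $x_1=1$ and $x_2=1$ equal $C\times\{1\}$.

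(i) We first show that $(v^t,0)$ is the unique optimum of $\hat K_t$. For $(X,\zeta)\in\hat K_t$, write $X=X^1+X^2+\zeta c$ with $X^1\in\Gamma_1$, $X^2\in\Gamma_2$ and $c\in C$. Lemma 3.2 gives

$$1\ge M_t(X)\ge\mu_tf(X^i)+\mu_{t+1}f(X^j)-90\cdot8^t\zeta\ge\mu_t\,(f(X)-100\zeta).$$

The last step uses $\mu_{t+1}>\mu_t$, $f(X^j)\ge0$, $f(c)<0$ and $90\cdot8^t<100\mu_t$. Equality throughout forces $\zeta=0$, $X^j=0$ and $X^i=v^t$.

(ii) At $\hat K_t$ the procedure must therefore select $x_i$, and the partial hull is $\hat H_{t+1}$. If $t<t^*$, Lemma 5.2(i) shows that it passes to $\hat K_{t+1}$. This proves the assertions for $m=\infty$.

(iii) If $m$ is finite, the procedure reaches $\hat K_{t^*}$ and adds $\pi\le0$, by Lemma 5.2(ii). Since $\pi\ge x_2$ on $\Gamma_2$, the face $x_1=0$ is reduced to the origin. From then on, $P_1(K)$ is the convex hull of the feasible set and does not change.

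The corresponding polyhedron (7) has finitely many vertices, and no cut is added twice. Hence $x_1$ is selected only finitely often. After its last selection, $P_2(K)$ does not change either, and the same argument applies to $x_2$. The procedure therefore stops. □

The proof uses the normalization $\|\alpha\|_1\le1$. It does not cover other norms, or the normalization that bounds the sum of the multipliers in the cut generating linear program.

## References

[1] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[2] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Programming 58 (1993) 295–324.

[3] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Split cuts in the plane, arXiv:2003.05022, 2020.

[4] M. Conforti, G. Cornuéjols, G. Zambelli, Integer Programming, Springer, 2014.

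[5] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Math. Programming 47 (1990) 155–174.

[6] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, Proc. 26th ACM-SIAM Symp. on Discrete Algorithms, 2015.

[7] A.B. Hempel, P.J. Goulart, J. Lygeros, Inverse parametric optimization with an application to hybrid system control, IEEE Trans. Automat. Control 60 (2015) 1064–1069.

[8] R.G. Jeroslow, A cutting-plane game for facial disjunctive programs, SIAM J. Control Optim. 18 (1980) 264–281.

[9] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113–128.

[10] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[11] J.H. Owen, S. Mehrotra, A disjunctive cutting plane procedure for general mixed-integer linear programs, Math. Programming 89 (2001) 437–448.

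[12] H.T. Siegelmann, E.D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995) 132–150.
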